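\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\MI}{\mathrm{MI}}

\begin{document}

\title{Minimax Rates for Heterogeneous Treatment Effects with\\ Weak Learned Instruments and Rough Nuisance Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for a heterogeneous treatment effect in a partially linear instrumental variable (IV) model. The instrument may be arbitrarily weak, its effect on the treatment must be learned nonparametrically, and the nuisance functions may be rough. We show that the cost of learning the instrument and the cost of adjusting for covariates multiply. This gives five regimes and a sharp threshold on the instrument strength for consistent estimation. One estimator attains the rate at all strengths simultaneously, with no logarithmic loss and with an unknown covariate density. It comes with confidence intervals of optimal order that remain valid for irrelevant instruments. The bounds are nonasymptotic. The lower bound takes the first stage and the treatment effect to be at least as smooth as the nuisance functions, and it excludes a corner in which they are themselves very rough.
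\end{abstract}

\section{Introduction}
Instrumental variables are used when a treatment is confounded but is shifted by some variable that is otherwise unrelated to the outcome. In \cite{Card}, for instance, living near a college shifts schooling, and the target is the return to schooling. Such an analysis meets three difficulties at once. The instrument is credible only after adjusting for covariates, in an unknown functional form. Its effect on the treatment is unknown and may be nonlinear or differ between people. Finally, that effect is often small. We ask how accurately a possibly heterogeneous treatment effect can be estimated when all three difficulties are present.

\subsection{Our Contribution}
We observe $N$ i.i.d.\ copies of $(Y_i,D_i,Z_i,X_i)$ satisfying
\begin{equation}\label{eq_Model}
Y_i=\beta(V_i)D_i+g(X_i)+\epsilon_i,\qquad \E[\epsilon_i|Z_i,X_i]=0.
\end{equation}
The treatment $D_i$ is endogenous and may be discrete or continuous. The covariates $X_i$ lie in $[0,1]^p$, and $V_i$ consists of their first $q$ coordinates, so that $q=0$ gives a constant effect. The instrument $Z_i$ lies in $[0,1]^d$, where $d=0$ stands for a binary instrument. The target is $\beta(v)$ at a given point $v$.

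Scheidegger, Guo and B\"uhlmann \cite{SGB} study this model with machine-learned instruments and kernel smoothing. Their paper raises three questions. How weak may the instrument be when nuisance functions have to be estimated (their Remark 3)? Can the bandwidth adapt to the instrument strength? What is the minimax rate under endogeneity (both in their Section 5)? We answer these questions over H\"older classes.

Let $\kappa$ be the size of the effect of the instrument on the treatment, and let $a$, $s$ and $\gamma$ be the smoothness of that effect, of the nuisance functions and of $\beta$. Define
\begin{align}
n(t)&=\min\big\{N,\;N^2t^{p/(2s)}\big\},\nonumber\\
\I(\delta,\kappa)&=\delta^{2+q/\gamma}\,\kappa^2\;n(\delta\kappa)\;\min\big\{1,\;n(\kappa)\,\kappa^{2+(d+p)/a}\big\},\label{eq_Info}\\
\delta_N(\kappa)&=\max\{\delta\in(0,1]:\ \I(\delta,\kappa)\le1\}.\nonumber
\end{align}
Our main result is that $\delta_N(\kappa)$ is the minimax rate.

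To read \eqref{eq_Info}, start from an oracle who knows the first stage and the nuisance functions. With bandwidth $h=\delta^{1/\gamma}$, the oracle has information $\delta^2\kappa^2Nh^q$ about a change of size $\delta$ in $\beta(v)$. Such a change moves the outcome by $\delta\kappa$. Suppressing confounding by $X_i$ to this level requires close pairs of observations, and $N$ is replaced by $n(\delta\kappa)$. The last factor is the share of signal in the learned instrument. Learning it requires a second adjustment for $X_i$, this time to level $\kappa$.

The hard part is to show that no procedure can avoid paying all of these costs together. In our construction the sign of $\beta(v)$ is the product of two hidden signs, one seen through the outcome and one through the treatment. A symmetry then reduces the distance between two dependent mixtures to a sum of two-sign problems, in each of which the two signal-to-noise ratios multiply.

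\subsection{Partially Linear IV Models}
For constant $\beta$, double machine learning gives asymptotically normal estimators under conditions on products of nuisance errors \cite{DML}. Learned instruments are treated in \cite{Belloni,Chen,Yu}, and tests that are robust to weak instruments in \cite{Chen,SGB,Meng}. These works give sufficient conditions for particular procedures. For example, Assumption 5 of \cite{SGB} requires the first stage to be estimated with an error much smaller than $\kappa$. We will see that consistent estimation is possible well beyond that range.

In the linear model with $K$ instruments and concentration parameter $N\kappa^2$, consistency is governed by $N\kappa^2/\sqrt K$. Divergence of this ratio is sufficient \cite{ChaoSwanson} and necessary \cite{MikushevaSun}. One of our five regimes is the nonparametric counterpart of this result, with $K=\kappa^{-(d+p)/a}$.

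\subsection{Heterogeneous Treatment Effects}
Estimators of heterogeneous effects with instruments, and upper bounds under strong identification, appear in \cite{Cai,Syrgkanis,Frauen}. The work closest to ours is that of Kennedy, Balakrishnan, Robins and Wasserman \cite{Kennedy}. For an exogenous binary treatment, $q=p$ and a covariate distribution that can be estimated well enough, they obtain the minimax rate
\[
\max\big\{N^{-1/(2+p/\gamma)},\;N^{-1/(1+p/(2\gamma)+p/(4s))}\big\}.
\]
They build on the higher-order theory of Robins et al.\ \cite{Robins08,Robins09}, whose rate for a scalar functional is $\max\{N^{-1/2},N^{-4s/(4s+p)}\}$. Global losses are studied in \cite{LiuNeykov}. The two rates just given are $\delta_N(1)$ for $q=p$ and $q=0$. We are not aware of an earlier lower bound in which weak, unknown instruments and rough nuisance functions interact.

Several of our tools are borrowed. The estimator combines second-order projection statistics \cite{Robins08}, density weighting \cite{Powell} and split-sample instruments \cite{AngristKrueger}. Hiding a signal behind correlated nuisance perturbations follows \cite{Robins09,Kennedy}. Splitting a sparse random design into clusters follows \cite{Shen}. The symmetry we use is a gauge transformation of the kind familiar from spin glasses \cite{Nishimori}.

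\subsection{Outline}
Section \ref{sec_Hom} introduces the construction for a constant effect. Section \ref{sec_Het} treats the general model and states the main theorems. Section \ref{sec_Ex} works out examples, and Section \ref{sec_Disc} discusses limitations. The appendix contains all proofs.

\subsection{Notation}
We write $A\lesssim B$ or $A=O(B)$ for bounds up to a constant that depends only on $(a,s,\gamma,d,p)$ and on the radius $L$ introduced below. In particular, constants never depend on $N$ or $\kappa$. We write $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The usual H\"older norm, which includes the supremum norm, is $\|\cdot\|_{C^t}$. The measure $\nu$ is the uniform distribution on $[0,1]^d$, or on $\{-1,1\}$ if $d=0$. For $d=0$, H\"older norms are taken in $x$ for each $z$. The inner product and norm of $L_2(\nu\otimes\mathrm dx)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Mutual information is denoted by $\MI$. We abbreviate
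\[
\Gamma=2+q/\gamma,\qquad \rho=p/(2s),\qquad \mu=(d+p)/a.
\]

\section{Homogeneous Treatment Effect}\label{sec_Hom}
For $U\in\{D,Y\}$, let $f_U(z,x)=\E[U_i|Z_i=z,X_i=x]$ and $l_U(x)=\E[U_i|X_i=x]$. The instrument that \cite{SGB} aim to learn is $\pi=f_D-l_D$. Fix $L\ge1$.

\begin{assumption}\label{ass_Nuis}
\mbox{}
\begin{enumerate}
\item $\E[Y_i^2+D_i^2|Z_i,X_i]\le L$.
\item $(Z_i,X_i)$ has a density $e(z,x)$ with respect to $\nu\otimes\mathrm dx$, and the density $p_X$ of $X_i$ is at least $1/L$.
\item For every $z$, the functions $e(z,\cdot)$, $f_D(z,\cdot)$ and $f_Y(z,\cdot)$ have $C^s$ norm at most $L$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass_IV}
For some $\kappa\in[0,1]$:
\begin{enumerate}
\item $f_D(z,x)=f_0(x)+\psi(z,x)$ with $\|\psi\|_{C^a}\le L$ and $\|\psi\|_\infty\le L\kappa$.
\item $\E[\pi(Z_i,X_i)^2]\ge\kappa^2/L$.
\end{enumerate}
\end{assumption}

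The density $e$ is unknown and need not be smooth in $z$. The dependence between $\epsilon_i$ and $D_i$ is unrestricted. Assumption \ref{ass_IV} says that the effect of the instrument has size $\kappa$, and $\kappa^2$ plays the role of the strength $\sigma_Q^2$ in \cite{SGB}. The effect $\psi$ may be smoother than the baseline $f_0$.

We identify $\beta$ through the density-weighted contrasts
\[
C_U(z,x)=p_X(x)\,e(z,x)\,\{f_U(z,x)-l_U(x)\}.
\]
By \eqref{eq_Model}, $f_Y=\beta f_D+g$. Therefore, whether or not $\beta$ is constant,
\begin{equation}\label{eq_Ident}
C_Y=\beta\,C_D,\qquad C_D(z,x)=e(z,x)\int\{\psi(z,x)-\psi(z',x)\}\,e(z',x)\,\nu(\mathrm dz').
\end{equation}
In particular, $\|C_D\|_\infty\le2L^3\kappa$. The weighting makes $C_U$ quadratic in the law of the data, so no density has to be inverted.

\subsection{Construction}\label{sec_Constr}
Let $N\ge8$ and take four disjoint folds $I_1,\dots,I_4$ of size $\lfloor N/4\rfloor$. Throughout, a polynomial has degree at most $\lceil\max(a,s,\gamma)\rceil$ in each coordinate. For dyadic $r$, let $\Pi=\Pi_r$ be the Lebesgue projection onto piecewise polynomials in $x$ on the dyadic cubes of side $r$, and let $\Pi(x,x')$ be its kernel. For a bounded function $w(z,x)$, put
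\begin{align*}
T_w(z,x,x')&=\{w(z,x)+w(z,x')\}\Pi(x,x')-\int\Pi(x,y)\,w(z,y)\,\Pi(y,x')\,\mathrm dy,\\
\hat C^{(k)}_{U,r}(w)&=\frac1{|I_k|(|I_k|-1)}\sum_{i\ne j\in I_k}T_w(Z_i,X_i,X_j)\,(U_i-U_j).
\end{align*}
This statistic is linear in $w$ and only compares observations in the same cube.

\begin{proposition}\label{pro_Pair}
Under Assumption \ref{ass_Nuis}, there is a function $\Delta_{U,r}$ with $\|\Delta_{U,r}\|_\infty\lesssim r^{2s}$ such that, for every bounded $w$,
\[
\E\,\hat C^{(k)}_{U,r}(w)=\langle w,C_U+\Delta_{U,r}\rangle,\qquad \Var\,\hat C^{(k)}_{U,r}(w)\lesssim\frac{\|w\|^2}{n(r^{2s})}.
\]
\end{proposition}

Thus $n(t)$ is the effective sample size at bias level $t$. Now fix a working strength $t\in(0,1]$, which will later be chosen from the data, and let $\delta=\delta_N(t)$. Let $r_1,r_2,\lambda$ be the largest dyadic numbers with
\begin{equation}\label{eq_Tuning}
r_1\le(\delta t)^{1/(2s)},\qquad r_2\le c_*t^{1/(2s)},\qquad \lambda\le c_*t^{1/a},
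\end{equation}
where $c_*\le1$ is a small constant fixed in Lemma \ref{lem_Instr}. Let $\{\varphi\}$ be an orthonormal basis of the piecewise polynomials in $(z,x)$ on dyadic cubes of side $\lambda$. If $d=0$, these may depend arbitrarily on $z$. The learned instrument and the estimator of a constant effect are
\begin{equation}\label{eq_Hom}
\hat w^{(k)}_t=\sum_\varphi\hat C^{(k)}_{D,r_2}(\varphi)\,\varphi,\qquad
\hat\beta_t=\frac{\hat C^{(2)}_{Y,r_1}(\hat w^{(1)}_t)}{\hat C^{(2)}_{D,r_1}(\hat w^{(1)}_t)}.
\end{equation}

\begin{remark}
The numerator and denominator in \eqref{eq_Hom} are statistics of order four. One pair of observations learns the instrument and another pair uses it, and the two pairs are matched at different distances. For weak instruments, $\lambda$ is so small that $\hat w_t^{(1)}$ can be dominated by noise. This noise only inflates the variance of $\hat\beta_t$.
\end{remark}

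\subsection{Summary of Results for the Homogeneous Treatment Effect}
The results for \eqref{eq_Hom}, truncated to $[-L,L]$, are the case $q=0$ of Section \ref{sec_Theory}. For example, if $a\ge s\ge p/4$, the minimax mean squared error is of order
\[
\min\Big\{1,\ \frac1{N\kappa^2}+\frac1{N^2\kappa^{4+(d+p)/a}}\Big\}.
\]
In this case the nuisance functions cost nothing at any instrument strength. For rougher nuisance functions the full expression \eqref{eq_Info} is needed.

\section{Heterogeneous Treatment Effect}\label{sec_Het}
Fix $v\in[0,1]^q$. We need the instrument to be relevant near $v$.

\begin{assumption}\label{ass_Het}
\mbox{}
\begin{enumerate}
\item $\|\beta\|_{C^\gamma}\le L$.
\item $\E[\pi(Z_i,X_i)^2|V_i\in H]\ge\kappa^2/L$ for every cube $H\subseteq[0,1]^q$ that contains $v$.
\end{enumerate}
\end{assumption}

For $q=0$ this only adds $|\beta|\le L$. Let $\mathcal P(\kappa)$ be the set of laws that satisfy \eqref{eq_Model} and Assumptions \ref{ass_Nuis}--\ref{ass_Het} with strength $\kappa$. In $\mathcal P(0)$ the instrument is irrelevant.

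\subsection{Estimators}
Given $t$, let $h$ be the largest dyadic number with $h\le\delta_N(t)^{1/\gamma}$, and let $H$ be a dyadic cube of side $h$ that contains $v$. Let $b$ be a vector of polynomials in $V$ that form an orthonormal basis for the uniform distribution on $H$, and set $b=0$ outside $H$. Applying $\hat C$ entrywise, define
\[
\hat G=h^{-q}\,\hat C^{(2)}_{D,r_1}\big(bb^T\hat w^{(1)}_t\big),\qquad \hat y=h^{-q}\,\hat C^{(2)}_{Y,r_1}\big(b\,\hat w^{(1)}_t\big).
\]
Let $\hat\beta_t(v)$ be $b(v)^T\hat G^{-1}\hat y$ truncated to $[-L,L]$, or $0$ if $\hat G$ is singular.

\subsection{Robust Confidence Sets}
The remaining two folds estimate the strength. Let $\mathcal T$ be the finite set of dyadic $t\le1$ with $\delta_N(t)<1$, and put
\[
\hat\kappa=\max\big\{t\in\mathcal T:\ \langle\hat w^{(3)}_t,\hat w^{(4)}_t\rangle\ge c_0^2t^2/2\big\},\qquad\max\emptyset=0.
\]
The final estimator is $\hat\beta(v)=\hat\beta_{\hat\kappa/A_0}(v)$, with $\hat\beta(v)=0$ if $\hat\kappa=0$. The constants $c_0$ and $A_0$ are fixed in Lemma \ref{lem_Instr}. For $\alpha\in(0,1)$ and a sufficiently large constant $A$, let
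\[
\mathcal C^\alpha_N(v)=\big\{u:\ |u-\hat\beta(v)|\le A\alpha^{-1/2}\delta_N(\hat\kappa)\big\}.
\]
If no relevance is detected, then $\delta_N(\hat\kappa)=1$ and this set contains all of $[-L,L]$.

\subsection{Theory}\label{sec_Theory}
The upper bound holds for all values of the parameters.

\begin{theorem}\label{thm_Upper}
For all $a,s,\gamma>0$, $N\ge8$, $\kappa\in[0,1]$ and $P\in\mathcal P(\kappa)$,
\[
\E_P\big[(\hat\beta(v)-\beta(v))^2\big]\lesssim\delta_N(\kappa)^2.
\]
Moreover, $\mathcal C^\alpha_N(v)$ contains $\beta(v)$ with probability at least $1-\alpha$, and its expected length is $O(\alpha^{-1/2}\delta_N(\kappa))$. Neither procedure uses $\kappa$.
\end{theorem}

For the lower bound we use the following conditions. Those on $\gamma$ are dropped if $q=0$.

\begin{assumption}\label{ass_Lower}
We have $s\le\min(a,\gamma)$. If $s<p/4$, then in addition
\begin{enumerate}
\item $a\ge(p-d)/4$ or $n(\kappa)\kappa^{p/a}\ge1$,
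\item $\gamma\ge\min\{2s,(p-q)/2\}$.
\end{enumerate}
\end{assumption}

The two assertions keep the scales on which $\psi$ and $\beta$ vary above the distance at which observations are matched. The first is automatic if $\kappa=1$ or $d\ge p$. The second is automatic if $q=p$. Neither puts a lower bound on $s$.

\begin{theorem}\label{thm_Lower}
There are constants $L_0$ and $c>0$, depending only on $(a,s,\gamma,d,p)$, such that the following holds. For all $L\ge L_0$, $N\ge8$ and $\kappa\in(0,1]$ for which Assumption \ref{ass_Lower} is satisfied,
\[
\inf_{\tilde\beta}\sup_{P\in\mathcal P(\kappa)}\E_P\big[(\tilde\beta-\beta(v))^2\big]\ge c\,\delta_N(\kappa)^2.
\]
Every interval with coverage at least $3/4$ over $\mathcal P(\kappa)$ has worst-case expected length at least $c\,\delta_N(\kappa)$. Both bounds remain true if $X_i$ is known to be uniform, and for binary as well as continuous treatments.
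\end{theorem}

Multiplying out the minima in \eqref{eq_Info} gives six monomials. One of them is redundant because $\delta\le1$. The two theorems therefore combine as follows.

\begin{corollary}\label{cor_Rate}
Under the conditions of Theorem \ref{thm_Lower}, the minimax root mean squared error is of order $\min\{1,\max(\delta_1,\dots,\delta_5)\}$, with $\delta_1,\dots,\delta_5$ as in Table \ref{tab_Rates}. Along a sequence $\kappa=\kappa_N$, uniformly consistent estimation is possible if and only if
\[
\kappa_N\big/\max\big\{N^{-2/(4+\mu)},\;N^{-4/(4+\mu+2\rho)}\big\}\to\infty.
\]
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Rate & Costs paid relative to the oracle\\\hline
$\delta_1=(N\kappa^2)^{-1/\Gamma}$ & none\\
$\delta_2=(N^2\kappa^{2+\rho})^{-1/(\Gamma+\rho)}$ & adjusting the outcome\\
$\delta_3=(N^2\kappa^{4+\mu})^{-1/\Gamma}$ & learning the instrument\\
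$\delta_4=(N^3\kappa^{4+\mu+\rho})^{-1/(\Gamma+\rho)}$ & both\\
$\delta_5=(N^4\kappa^{4+\mu+2\rho})^{-1/(\Gamma+\rho)}$ & both, and adjusting the treatment while learning
\end{tabular}
\caption{The five regimes, with $\Gamma=2+q/\gamma$, $\rho=p/(2s)$ and $\mu=(d+p)/a$.}
\label{tab_Rates}
\end{table}

\begin{remark}
From \cite{Kennedy} and \cite{MikushevaSun} one might guess the rate $\max(\delta_1,\delta_2,\delta_3)$. The terms $\delta_4$ and $\delta_5$ show that this guess can be too optimistic by a power of $N$. Note also that the consistency threshold does not depend on $q$ or $\gamma$. Any instrument that allows consistent estimation of a constant effect does the same for a smooth heterogeneous effect.
\end{remark}

\section{Examples}\label{sec_Ex}
We take $d=p=q=1$, the dimensions of the main simulation in \cite{SGB}.

\subsection{Smooth Nuisance Functions}
Let $a=s=\gamma=2$. The oracle rate $(N\kappa^2)^{-2/5}$ is attained for $\kappa\ge N^{-1/3}$. For $N^{-2/5}\le\kappa\le N^{-1/3}$ the rate is $(N^2\kappa^5)^{-2/5}$, and below $N^{-2/5}$ no estimator is uniformly consistent. For comparison, suppose that the first stage is estimated at the usual regression rate $N^{-1/3}$. Then Assumptions 4 and 5 of \cite{SGB}, which are designed to give a normal limit, require $\kappa\gg N^{-7/30}$.

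\subsection{Rough Nuisance Functions}
Let $a=\gamma=1$, $s=1/5$ and $\kappa=N^{-x}$. The minimax rate is $N^{-R(x)}$, where
\[
R(x)=\begin{cases}
(1-2x)/3,&0\le x\le1/5,\\
(4-9x)/11,&1/5\le x\le1/4,\\
(6-17x)/11,&1/4\le x\le4/15,\\
(2-6x)/3,&4/15\le x\le1/3.
\end{cases}
\]
These are the regimes $\delta_1,\delta_2,\delta_4,\delta_3$, in this order. The first and the last do not involve $s$. So the roughness is harmless for strong instruments and for the weakest usable ones, but it slows the rate in between. For $s=1/8$ the fifth regime appears and raises the consistency threshold from $N^{-1/3}$ to $N^{-2/7}$.

\section{Discussion}\label{sec_Disc}
We have found how instrument strength, first-stage complexity and nuisance roughness jointly limit inference on a heterogeneous treatment effect. The bandwidth and all other resolutions can be adapted to the strength at the cost of a constant factor.

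Several questions remain. Outside Assumption \ref{ass_Lower} we have only the upper bound. We use one smoothness index for all nuisance functions, including the design density, and our procedures take the smoothness indices and $L$ as known. The confidence intervals have optimal order but conservative constants. Finally, our least favorable laws have a first stage that changes sign and, for $d\ge1$, gaps in the support of the instrument. We have not determined the rate in submodels that exclude these features.

\appendix
\section{Proofs of the Upper Bounds}
We use standard facts about piecewise polynomial projections. The kernel $\Pi_r(x,x')$ is $O(r^{-p})$ and vanishes unless $x$ and $x'$ lie in the same cube. Hence $\Pi_r$ is bounded in the supremum norm. Moreover, $\|F-\Pi_rF\|_\infty\lesssim r^u\|F\|_{C^u}$ for $u\le\max(a,s,\gamma)$.

The function $\I$ is a minimum of monomials whose exponents in $\delta$ and in $\kappa$ are all at least $2$. It follows that $\delta_N$ is nonincreasing, that $\delta_N(t/2)\lesssim\delta_N(t)$, and that
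\begin{equation}\label{eq_Mono}
\I(1,2t)\ge4\,\I(1,t),\qquad 1/\I(1,t)\le\delta_N(t)^2\ \text{ if }\delta_N(t)<1.
\end{equation}

\subsection{Proof of Proposition \ref{pro_Pair}}
For fixed $z$, the kernel $T_w$ is symmetric in $(x,x')$ and defines the operator $T_wF=w\Pi F+\Pi(wF)-\Pi(w\Pi F)$. For bounded functions $F,F'$ of $(z,x)$, this gives
\begin{equation}\label{eq_T}
\langle F,T_wF'\rangle=\langle w,\,FF'-(F-\Pi F)(F'-\Pi F')\rangle,\qquad\|T_wF\|\lesssim\|w\|\,\|F\|_\infty.
\end{equation}
Let $O_i$ be the $i$th observation and $W=T_w(Z_1,X_1,X_2)(U_1-U_2)$. Then
\[
\E W=\langle ef_U,T_wp_X\rangle-\langle e,T_w(p_Xl_U)\rangle.
\]
The functions $e$, $ef_U$, $p_X=\int e\,\mathrm d\nu$ and $p_Xl_U=\int ef_U\,\mathrm d\nu$ have bounded $C^s$ norm in $x$. The formula for the mean now follows from \eqref{eq_T}.

For the variance, note that
\begin{align*}
\E[W|O_1]&=U_1\,(T_wp_X)(Z_1,X_1)-T_w(p_Xl_U)(Z_1,X_1),\\
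\E[W|O_2]&=\int\{T_w(ef_U)-U_2\,T_we\}(z,X_2)\,\nu(\mathrm dz).
\end{align*}
Both have second moment $O(\|w\|^2)$ by \eqref{eq_T}. Next, $T_w(z,x,x')$ vanishes unless $x$ and $x'$ share a cube. In that case it is at most a constant times $r^{-p}$ times the sum of $|w(z,x)|$, $|w(z,x')|$ and the average of $|w(z,\cdot)|$ over the cube. Hence $\E W^2\lesssim r^{-p}\|w\|^2$. The Hoeffding decomposition bounds the variance by a constant times $\|w\|^2(N^{-1}+N^{-2}r^{-p})$. \qed

\subsection{Proof of Theorem \ref{thm_Upper}}
We first study the learned instrument, then the estimator for a fixed working strength, and finally $\hat\kappa$. Write $\bar w_t=\E\hat w_t^{(k)}$.

\begin{lemma}\label{lem_Instr}
There are constants $c_*,c_0,c_1>0$ and $A_0\ge1$ such that, for all $\kappa\in[0,1]$, $P\in\mathcal P(\kappa)$ and $t\in(0,1]$:
\begin{enumerate}
\item $\Var\langle u,\hat w_t^{(k)}\rangle\lesssim\|u\|^2/n(t)$ for all $u$, and $\Var\,\hat w_t^{(k)}(z,x)\lesssim t^{-\mu}/n(t)$ for all $(z,x)$.
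\item $\|\bar w_t\|_\infty\le c_0(A_0\kappa+t)/4$.
\item If $t\le\kappa$, then $\|\bar w_t\|\ge c_0\kappa$. Moreover, for every cube $H\ni v$ and every polynomial $Q$ in $V$,
\[
\langle 1_HQ^2\bar w_t,C_D\rangle\ge c_1\kappa^2\int_HQ^2.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_Fixed}
If $P\in\mathcal P(\kappa)$ and $0<\kappa/(2A_0)\le t\le\kappa$, then $\E[(\hat\beta_t(v)-\beta(v))^2]\lesssim\delta_N(\kappa)^2$.
\end{lemma}

\subsubsection{Proof of Lemma \ref{lem_Instr}}
Let $P_zP_x$ be the projection onto the span of $\{\varphi\}$, where $P_z$ acts on $z$ and $P_x$ on $x$. Then $\langle u,\hat w_t^{(k)}\rangle=\hat C^{(k)}_{D,r_2}(P_zP_xu)$, and evaluation at a point is represented by a function of squared norm $O(\lambda^{-d-p})$. Proposition \ref{pro_Pair} gives assertion 1, together with
\[
\bar w_t=P_zP_x(C_D+\Delta_{D,r_2}).
\]

In the rest of this proof, implicit constants do not depend on $c_*$. Let $t\le\kappa$. On an $x$-cube of side $\lambda$, replace $e(\cdot,x)$ in \eqref{eq_Ident} by its value at the center. This changes $C_D$ by $O(\kappa\lambda^{\min(s,1)})$, and the resulting function has bounded $C^a$ norm in $x$. Therefore
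\begin{equation}\label{eq_wbar}
\|\bar w_t-P_zC_D\|_\infty\lesssim\kappa\lambda^{\min(s,1)}+\lambda^a+r_2^{2s}\le\iota\kappa,
\end{equation}
where $\iota=c_*^{\min(s,1)}+c_*^a+c_*^{2s}$.

Put $\varpi(x)=\int(P_zC_D)^2\,\mathrm d\nu\lesssim\kappa^2$. Writing $\psi=P_z\psi+(\psi-P_z\psi)$, we get
\[
p_X(x)^2\,\E[\pi^2|X_i=x]=\int\psi\,C_D\,\mathrm d\nu\le L\kappa\sqrt{\varpi(x)}+O(\iota\kappa^2).
\]
The average of the left side over $H\times[0,1]^{p-q}$ is at least $\kappa^2/L^3$. For small $c_*$, the average of $\varpi$ over this set is thus $\gtrsim\kappa^2$. Since also $\varpi\lesssim\kappa^2$, we have $\varpi\gtrsim\kappa^2$ on a fixed fraction of the set.

Among polynomials with unit $L_2$ norm on the unit cube, the measure of $\{|Q|\le u\}$ tends to zero uniformly as $u\to0$, by compactness. After rescaling, this yields $\int1_HQ^2\varpi\gtrsim\kappa^2\int_HQ^2$. By \eqref{eq_wbar}, the left side differs from $\langle1_HQ^2\bar w_t,C_D\rangle$ by $O(\iota\kappa^2\int_HQ^2)$. This proves the display in assertion 3, with one constant $c_1$ for all small $c_*$. Taking $Q=1$ and $H=[0,1]^q$ gives $\|\bar w_t\|\ge c_0\kappa$ with $c_0=c_1/(2L^3)$.

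Finally, $\|\bar w_t\|_\infty\lesssim\kappa+c_*^{2s}t$ for all $t$. Assertion 2 follows by taking $c_*$ small and $A_0$ large. \qed

\subsubsection{Proof of Lemma \ref{lem_Fixed}}
Let $\delta=\delta_N(t)\asymp\delta_N(\kappa)$. If $\delta=1$, the claim follows from the truncation. Otherwise $\I(\delta,t)=1$, and so
\begin{equation}\label{eq_Balance}
\frac{\kappa^2+t^{-\mu}/n(t)}{h^q\,n(\delta t)}\asymp\delta^2\kappa^4.
\end{equation}
Let $u$ be an entry of $b$ or $bb^T$. It is bounded and vanishes outside $H$. Consider $h^{-q}\hat C^{(2)}_{U,r_1}(u\hat w_t^{(1)})$ and condition on the first fold. Proposition \ref{pro_Pair} and Lemma \ref{lem_Instr} give three bounds.
\begin{itemize}
\item The expected conditional variance is at most of the order \eqref{eq_Balance}.
\item The conditional mean is $h^{-q}\langle\hat w_t^{(1)},u(C_U+\Delta_{U,r_1})\rangle$. Its variance is $O(\kappa^2/(h^qn(t)))$, which is also at most of the order \eqref{eq_Balance}.
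\item The mean differs from $h^{-q}\langle u\bar w_t,C_U\rangle$ by $O(\kappa r_1^{2s})=O(\delta\kappa^2)$.
\end{itemize}
With $G=h^{-q}\langle bb^T\bar w_t,C_D\rangle$ and $y=h^{-q}\langle b\bar w_t,\beta C_D\rangle$, we obtain
\[
\E|\hat G-G|^2+\E|\hat y-y|^2\lesssim\delta^2\kappa^4.
\]
By Taylor's theorem there is a bounded vector $\theta$ with $|\beta-b^T\theta|\lesssim\delta$ on $H$, and then $|y-G\theta|\lesssim\delta\kappa^2$. By Lemma \ref{lem_Instr}, the smallest eigenvalue of $G$ is at least $c_1\kappa^2$. So, outside an event of probability $O(\delta^2)$, the matrix $\hat G$ is invertible with $|\hat G^{-1}|\lesssim\kappa^{-2}$, and
\[
|\hat\beta_t(v)-\beta(v)|\lesssim\kappa^{-2}|\hat y-\hat G\theta|+\delta.
\]
The right side has second moment $O(\delta^2)$. On the exceptional event the error is at most $2L$. \qed

\subsubsection{Conclusion of the Proof}
By independence of the folds and Lemma \ref{lem_Instr}, the statistic $\langle\hat w^{(3)}_t,\hat w^{(4)}_t\rangle$ has mean $\|\bar w_t\|^2$. For $t\ge\kappa/2$, its variance is at most a constant times
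\[
\frac{t^2}{n(t)}+\frac{t^{-\mu}}{n(t)^2}\le\frac{2t^4}{\I(1,t)}.
\]
If $t\ge A_0\kappa$, the mean is at most $c_0^2t^2/4$. We apply Chebyshev's inequality and sum over the larger grid points using \eqref{eq_Mono}. This gives
\begin{equation}\label{eq_Over}
\Prob(\hat\kappa\ge t)\lesssim\delta_N(t)^2\qquad\text{for }t\in\mathcal T\text{ with }t\ge A_0\kappa.
\end{equation}
For the dyadic $t\in(\kappa/2,\kappa]$, the mean is at least $c_0^2t^2$, so $\Prob(\hat\kappa<t)\lesssim\delta_N(\kappa)^2$. This bound is trivial if $t\notin\mathcal T$. Altogether,
\[
\Prob\big(\hat\kappa\notin[\kappa/2,A_0\kappa]\big)\lesssim\delta_N(\kappa)^2.
\]
Since $\hat\kappa$ is independent of the first two folds, the risk bound follows from Lemma \ref{lem_Fixed}. The same display gives $\E\,\delta_N(\hat\kappa)\lesssim\delta_N(\kappa)$. Both bounds are trivial for $\kappa=0$.

It remains to prove coverage. Put $A'=A\alpha^{-1/2}$. On $\{\hat\kappa\le A_0\kappa\}$ we have $\delta_N(\hat\kappa)\gtrsim\delta_N(\kappa)$. By Markov's inequality, noncoverage on this event has probability $O(A'^{-2})$. Noncoverage on $\{\hat\kappa>A_0\kappa\}$ requires $\delta_N(\hat\kappa)<2L/A'$. We apply \eqref{eq_Over} to the smallest $t\in\mathcal T$ with $t>A_0\kappa$ and $\delta_N(t)<2L/A'$, if there is one, and again get $O(A'^{-2})$. For large $A$ the sum is at most $\alpha$. \qed

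\section{Proof of Theorem \ref{thm_Lower}}
In this section, implicit constants depend neither on $L$ nor on a number $\varepsilon\in(0,1]$ that is chosen at the end. Write $\delta=\delta_N(\kappa)$, so that $\I(\delta,\kappa)\le1$. We construct two priors on $\mathcal P(\kappa)$ with $\beta(v)=\pm\varepsilon\delta$ and show that the resulting mixtures are close. Index $1$ refers to the outcome and index $2$ to the treatment.

\subsection{Construction}
\paragraph{Scales.}
Put
\[
h=\delta^{1/\gamma},\quad r_1=(\delta\kappa)^{1/(2s)}\le r_2=\kappa^{1/(2s)},\quad u_1^2=c_2\varepsilon\delta\kappa,\quad u_2^2=c_2\kappa.
\]
Call $k\in\{1,2\}$ \emph{masked} if $s<p/4$ and $Nr_k^p\le c_3$. Here $c_2,c_3\le1$ are small constants. If $2$ is masked, so is $1$. Let $\lambda=\max(\kappa^{1/a},N^{-1/p})$ if $1$ is masked, and $\lambda=\kappa^{1/a}$ otherwise. Then
\begin{equation}\label{eq_Scales}
r_k\le\lambda\ \text{ if $k$ is masked},\qquad r_1\le h\ \text{ if $1$ is masked and }q\ge1.
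\end{equation}
The first claim is immediate, and so is the second if $\gamma\ge2s$ or $\delta=1$. In the remaining case, Assumption \ref{ass_Lower} gives $2\gamma+q\ge p$. Hence $1=\I(\delta,\kappa)\le Nh^{2\gamma+q}\le Nh^p$, and $h\ge N^{-1/p}\ge r_1$.

\paragraph{Cells.}
Let $X_i$ be uniform. Tile $\mathbb R^p$ by blocks $B$ of side $\lambda$, one of them centered at $x^*=(v,0,\dots,0)$. Let $\chi(x)=\prod_j\chi_0((x_j-x_j^*)/\lambda)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth and $1$-periodic, equals $1$ on $[-1/4,1/4]$ and vanishes near $1/2$. Let $\omega_1$ be a smooth bump in $V$ at scale $h$, with values in $[0,1]$ and $\omega_1(v)=1$. We take it to vanish outside the slab $H\subseteq[0,1]^p$ on which $\|V-v\|_\infty\le h$. For $q=0$, let $\omega_1=1$ and $H=[0,1]^p$. Put $\omega_2=1$.

If $d\ge1$, divide $[0,1]^d$ into $M=\lfloor\kappa^{-1/a}\rfloor^d\asymp\kappa^{-d/a}$ equal cubes $E$. Fix a smooth function with values in $[-1,1]$ that is supported inside the unit cube and equals $+1$ and $-1$ on two subcubes of equal volume. Let $\zeta(z)$ consist of a rescaled copy of this function in each $E$. Let $e_0$ be the uniform density on the union of the $2M$ plateaus. It is bounded by a constant. If $d=0$, let $M=1$, $\zeta(z)=z$ and $e_0=1$. In both cases $S=\zeta(Z)$ is a sign on the support of $e_0$.

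A \emph{cell} is a pair $j=(B,E)$ with $B$ meeting $[0,1]^p$. Each cell carries two signs $\xi_{1,j}$ and $\xi_{2,j}$. We regard $\xi_1$ and $\xi_2$ as piecewise constant functions of $(z,x)$.

\paragraph{Masks.}
Fix a smooth function $\Theta$ supported in $(-1,1)^p$ with $\sum_{y\in\mathbb Z^p}\Theta(\cdot-y)^2=1$. If $k$ is masked, let
\[
\tau_k(x)=\sum_{y\in\mathbb Z^p}\tau_{k,y}\,\Theta(x/r_k-y)
\]
with independent uniform signs $\tau_{k,y}$. Otherwise let $\tau_k=0$. Define
\[
m_k=u_k\omega_k\chi\tau_k,\qquad\eta_k=(u_k\omega_k\chi)^2.
\]
If $k$ is masked, then $\E\,m_k(x)^2=\eta_k(x)$ for every $x$.

\paragraph{The laws.}
Fix $\sigma\in\{-1,1\}$ and suppose that $\xi_1=\sigma\xi_2$ in all cells. With $m=\xi_1m_1+\xi_2m_2$, set
\begin{align*}
e&=e_0\,(1+\zeta m),&\beta&=\sigma\varepsilon\delta\,\omega_1^2,&\pi&=\eta_2\,\xi_2\,(\zeta-m),\\
l_D&=-m_2(1-\eta_1-\eta_2),&l_Y&=-m_1(1-\eta_1-m_2^2),
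\end{align*}
and let $f_D=l_D+\pi$ and $f_Y=l_Y+\beta\pi$. Let $\nu_0$ be any law on $[-2,2]$ with mean $0$ and variance $1$, which may be two-point or continuous. Given $(Z,X)$, let $(D,Y)$ have density $1+Df_D+Yf_Y$ with respect to $\nu_0\otimes\nu_0$. For small $c_2$ this defines a law whose conditional means are $f_D$ and $f_Y$.

\begin{lemma}\label{lem_Member}
There is a constant $L_0$ such that all of these laws belong to $\mathcal P(\kappa)$ when $L\ge L_0$.
\end{lemma}
\begin{proof}
The difference $f_Y-\beta f_D=l_Y-\beta l_D$ does not depend on $z$, so \eqref{eq_Model} holds. The function $\xi_2m=\sigma m_1+m_2$ depends on $x$ only and equals $\E[\xi_2S|X=x]$. Hence $\E[\pi|X]=0$, and we can take $\psi=\eta_2\xi_2\zeta$. This function has amplitude at most $\kappa$ and varies on scales of at least $\kappa^{1/a}$, so its $C^a$ norm is bounded. The signs do not affect smoothness because $\chi$ and $\zeta$ vanish near cell boundaries. In the same way, $\beta$ is bounded in $C^\gamma$.

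Since $s\le\min(a,\gamma)$, the functions $\psi(z,\cdot)$, $\beta$, $\eta_2$ and $\eta_1=\sigma\beta\eta_2$ are bounded in $C^s$. By \eqref{eq_Scales}, $m_k$ and $\xi_km_k$ have $C^s$ norm $O(u_kr_k^{-s})=O(1)$ in $x$. As $C^s$ is an algebra, Assumption \ref{ass_Nuis} follows.

Finally, $\E[\pi^2|X]=\eta_2^2(1-m^2)\ge c_2^2\kappa^2\chi^4/2$. Also, $\chi_0=1$ on at least one third of every interval that contains $0$. This gives the lower bounds on the strength in Assumptions \ref{ass_IV} and \ref{ass_Het}.
\end{proof}

\subsection{Reduction to Single Cells}
Use the identities $(1+Sm)(S-m)=S(1-m^2)$ and $\beta\eta_2\xi_2=\eta_1\xi_1$. The density of one observation with respect to $e_0\,\mathrm d\nu\otimes\mathrm dx\otimes\nu_0\otimes\nu_0$ becomes
\begin{equation}\label{eq_Density}
F+S(\xi_1G_1+\xi_2G_2),
\end{equation}
where $F=1+Dl_D+Yl_Y$ and
\begin{align*}
G_1&=m_1F+Y\eta_1(1-m_1^2-m_2^2)-2D\eta_2m_1m_2,\\
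G_2&=m_2F+D\eta_2(1-m_1^2-m_2^2)-2Y\eta_1m_1m_2.
\end{align*}
None of $F,G_1,G_2$ involves $z$, $\sigma$, $\xi_1$ or $\xi_2$. The choice of $l_D$ and $l_Y$ makes the masks cancel exactly. For fixed $(x,D,Y)$,
\begin{equation}\label{eq_Cancel}
\E_{\tau_1}G_1=0\ \text{ for every $\tau_2$ if $1$ is masked},\qquad\E_{\tau_1,\tau_2}G_2=0\ \text{ if $2$ is masked}.
\end{equation}

We now give the statistician more information. Each observation receives a \emph{type} $K\in\{1,2\}$, and its density, with the uniform reference measure for $K$, is
\begin{equation}\label{eq_Enriched}
F+2S\xi_KG_K.
\end{equation}
For small $c_2$ this is at least $1/2$. Discarding $K$ recovers \eqref{eq_Density}.

Formula \eqref{eq_Enriched} defines a density for arbitrary signs, also when $\sigma_j=\xi_{1,j}\xi_{2,j}$ varies between cells. For $\boldsymbol\sigma=(\sigma_j)_j$, let $\Q_{\boldsymbol\sigma}$ be the law of the enriched sample $T$ when all $\xi_{2,j}$ and $\tau_{k,y}$ are independent uniform signs and $\xi_{1,j}=\sigma_j\xi_{2,j}$. Our two mixtures $\Q_+$ and $\Q_-$ correspond to the two constant vectors. Let $\bar\Q$ be the average of $\Q_{\boldsymbol\sigma}$ over uniform $\boldsymbol\sigma$.

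Consider the map that exchanges the two plateaus, and hence flips $S$, for all observations of type $1$ in cell $j$. By \eqref{eq_Enriched}, its effect on $\Q_{\boldsymbol\sigma}$ is to flip $\sigma_j$. It therefore preserves $\bar\Q$, and $\mathrm{KL}(\Q_{\boldsymbol\sigma}\|\bar\Q)$ does not depend on $\boldsymbol\sigma$. Consequently,
\begin{equation}\label{eq_Gauge}
\mathrm{KL}(\Q_\pm\|\bar\Q)=\MI(\boldsymbol\sigma;T)\le\sum_j\MI(\sigma_j;T\,|\,\mathcal G_j).
\end{equation}
Here $\mathcal G_j$ consists of the signs $\xi_1,\xi_2$ of all other cells and of the \emph{design} $(X_i,E_i,K_i)_{i\le N}$, where $E_i$ is the cube that contains $Z_i$. The inequality follows from the chain rule, because $\mathcal G_j$ is independent of $\sigma_j$ and determines the other coordinates of $\boldsymbol\sigma$. Note that the design is uniformly distributed whatever the signs are.

\subsection{The Information in One Cell}
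Fix a cell $j=(B,E)$ and condition on $\mathcal G_j$. If $k$ is masked, call two observations \emph{$k$-neighbors} when their covariates are at supremum distance less than $2r_k$. A \emph{cluster} is a connected component of the graph that joins all neighbors. Let $\mathcal K(i)$ be the cluster of observation $i$.

Different clusters involve disjoint sets of signs $\tau_{k,y}$, so they are independent given $(\xi_{1,j},\xi_{2,j})$. The density of a cluster $\mathcal K$ is the expectation over $\tau_1,\tau_2$ of the product of its factors \eqref{eq_Enriched}. We write it as
\[
A^0_{\mathcal K}+\xi_{1,j}A^1_{\mathcal K}+\xi_{2,j}A^2_{\mathcal K}+\xi_{1,j}\xi_{2,j}A^{12}_{\mathcal K}\ \ge\ 2^{-|\mathcal K|}.
\]
Call an observation \emph{$k$-active} if it lies in cell $j$, has type $k$, satisfies $\omega_k\ne0$ and, in case $k$ is masked, has a $k$-neighbor.

\begin{lemma}\label{lem_Coef}
The coefficient $A^k_{\mathcal K}$ vanishes unless $\mathcal K$ contains a $k$-active observation. The coefficient $A^{12}_{\mathcal K}$ vanishes unless $\mathcal K$ contains both a $1$-active and a $2$-active observation. For a constant $C$ that does not depend on $c_3$,
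\[
|A^k_{\mathcal K}|\le C^{|\mathcal K|}u_k^2,\qquad|A^{12}_{\mathcal K}|\le C^{|\mathcal K|}u_1^2u_2^2.
\]
\end{lemma}
\begin{proof}
Expand the product of the factors \eqref{eq_Enriched}. A term that is odd in $\xi_{k,j}$ contains $G_k$ evaluated at some observation $i$ of type $k$ in cell $j$. If $\omega_k=0$ there, then $G_k=0$. If $k$ is masked and $i$ has no $k$-neighbor, then the signs that determine $\tau_k(X_i)$ occur in no other factor. For $k=2$ the same is true of $\tau_1(X_i)$, since $r_1\le r_2$. By \eqref{eq_Cancel} the term has expectation zero. This proves the claims about vanishing.

Now expand further into monomials in the variables $m_k(X_i)$ and $\eta_k(X_i)$. The absolute values of the coefficients sum to at most a constant to the power $|\mathcal K|$, and the degree in each observation is bounded. Every monomial of $G_k$ contains $m_k$ or $\eta_k$. By the symmetry $\tau_k\to-\tau_k$, a monomial with nonzero expectation has even total degree in the variables $m_k(X_i)$. So each surviving monomial that is odd in $\xi_{k,j}$ contains one factor $\eta_k$ or two factors $m_k$. For $A^{12}_{\mathcal K}$ this holds for both values of $k$. The bounds follow from $|m_k|\le2^pu_k$, $\eta_k\le u_k^2$ and $u_k\le1$.
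\end{proof}

By Lemma \ref{lem_Coef}, there is a constant $C_1\ge1$ such that Lemma \ref{lem_TwoSigns} in Section \ref{sec_Lemmas} applies to the clusters with
\[
\bar\Lambda_k=u_k^4\sum_{i\ k\text{-active}}C_1^{|\mathcal K(i)|}.
\]
Taking expectations over the design gives
\begin{equation}\label{eq_Cell}
\MI(\sigma_j;T\,|\,\mathcal G_j)\lesssim\min\big\{\E\bar\Lambda_1,\ \E[\bar\Lambda_1\bar\Lambda_2]\big\}.
\end{equation}
Let $n_k=N^2r_k^p$ if $k$ is masked and $n_k=N$ otherwise. Let $\mathbf 1_*$ indicate that $1$ is masked.

\begin{lemma}\label{lem_Count}
For small $c_3$,
\[
\E\bar\Lambda_1\lesssim u_1^4\,\frac{n_1|B\cap H|}{M},\qquad
\E[\bar\Lambda_1\bar\Lambda_2]\lesssim u_1^4u_2^4\,\frac{n_1|B\cap H|}{M}\cdot\frac{n_2\lambda^p+\mathbf 1_*}{M}.
\]
\end{lemma}
\begin{proof}
We sum over the active observations and over the neighbors that they are required to have. Each configuration involves at most four observations. By Lemma \ref{lem_Cluster}, the factors $C_1^{|\mathcal K(i)|}$ contribute only a constant once these observations are fixed. It remains to bound the expected number of configurations.

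A $1$-active observation $i$, together with its neighbor $i^*$ if $1$ is masked, has expected count $O(n_1|B\cap H|/M)$. This gives the first bound. For the second, add a $2$-active observation $i'$, which differs from $i$ because it has the other type. There are three cases.
\begin{enumerate}
\item All observations involved are distinct. By independence, the count is multiplied by $O(n_2\lambda^p/M)$.
\item $1$ is masked and $i'=i^*$. Any neighbor requirement for $i'$ is then met by $i$. The requirement $E_{i'}=E$ multiplies the count by $1/M$.
\item $2$ is masked, $i'\ne i^*$, and the neighbor of $i'$ is $i$ or $i^*$. The count is multiplied by $O(Nr_2^p/M)=O(1/M)$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Conclusion of the Proof}
Each block carries $M$ cells, and $\sum_B|B\cap H|\lesssim h^q$. By \eqref{eq_Gauge}, \eqref{eq_Cell} and Lemma \ref{lem_Count},
\begin{equation}\label{eq_Final}
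\mathrm{KL}(\Q_\pm\|\bar\Q)\lesssim\varepsilon^2\,\delta^\Gamma\kappa^2n_1\min\big\{1,\ \kappa^{2+d/a}(n_2\kappa^{p/a}+\mathbf 1_*)\big\}.
\end{equation}
Here we used $n_2\lambda^p\le n_2\kappa^{p/a}+\mathbf 1_*$. We check that the right side is $O(\varepsilon^2)$.

Suppose that $s\ge p/4$, so that nothing is masked and $n_1=n_2=N$. If $N\delta^2\kappa^2<1$, the claim is immediate. Otherwise $n(\delta\kappa)=n(\kappa)=N$ because $\rho\le2$. The right side of \eqref{eq_Final} then equals $\varepsilon^2\I(\delta,\kappa)\le\varepsilon^2$.

Suppose that $s<p/4$. Then $n_1\asymp n(\delta\kappa)$ and $n_2\asymp n(\kappa)$. If $n(\kappa)\kappa^{p/a}\ge1$, the term $\mathbf 1_*$ can be absorbed, and the right side is $O(\varepsilon^2\I(\delta,\kappa))$. Otherwise $4a+d\ge p$ by Assumption \ref{ass_Lower}, and the right side is at most a constant times
\[
\varepsilon^2n(\kappa)\kappa^{4+d/a}\le\varepsilon^2n(\kappa)\kappa^{p/a}<\varepsilon^2.
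\]

By Pinsker's inequality, we can fix $\varepsilon$ so small that $\Q_+$ and $\Q_-$ are within total variation distance $1/4$. Discarding the types does not increase this distance. By Lemma \ref{lem_Member} it leaves two mixtures over $\mathcal P(\kappa)$ with $\beta(v)=\pm\varepsilon\delta$. Under one of them, any estimator errs by at least $\varepsilon\delta$ with probability at least $3/8$. An interval with coverage $3/4$ contains both $\varepsilon\delta$ and $-\varepsilon\delta$ with probability at least $1/4$ under $\Q_+$. This proves Theorem \ref{thm_Lower}. \qed

\subsection{Proof of Corollary \ref{cor_Rate}}
Only the threshold remains to be checked. For $\delta\le1$ we have $\delta^{\Gamma+\rho}\I(1,\kappa)\le\I(\delta,\kappa)\le\delta^2\I(1,\kappa)$. Hence $\delta_N(\kappa)\to0$ if and only if
\[
\I(1,\kappa)=\min\{n(\kappa)\kappa^2,\ n(\kappa)^2\kappa^{4+\mu}\}\to\infty.
\]
The first entry is at least the square root of the second. The second entry equals $\min\{N^2\kappa^{4+\mu},N^4\kappa^{4+\mu+2\rho}\}$, which diverges exactly under the stated condition. \qed

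\subsection{Some Lemmas}\label{sec_Lemmas}
The first lemma is where the two signal-to-noise ratios multiply.

\begin{lemma}\label{lem_TwoSigns}
Let $\xi_1,\xi_2$ be independent uniform signs and let $\sigma=\xi_1\xi_2$. Given the signs, let the finitely many components $T_i$ of $T$ be independent, with densities
\[
A_i^0+\xi_1A_i^1+\xi_2A_i^2+\sigma A_i^{12}\ge\underline a_i>0
\]
with respect to probability measures. For $\bullet\in\{1,2,12\}$, put $\Lambda_\bullet=\sum_i\|A_i^\bullet\|_\infty^2/\underline a_i$. Suppose that $\Lambda_1\le\bar\Lambda_1$, $\Lambda_2\le\bar\Lambda_2$ and $\Lambda_{12}\le\min\{\bar\Lambda_1,\bar\Lambda_2,\bar\Lambda_1\bar\Lambda_2\}$. Then
\[
\MI(\sigma;T)\le\min\{4\bar\Lambda_1,\ 60\,\bar\Lambda_1\bar\Lambda_2\}.
\]
\end{lemma}
\begin{proof}
We use that $\MI(U;T_i|W)$ is at most the expected $\chi^2$ divergence of the law of $T_i$ given $(U,W)$ from any reference law that depends only on $W$. With the reference density $A_i^0+\xi_2A_i^2$, we get
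\[
\MI(\xi_1;T|\xi_2)\le\sum_i\MI(\xi_1;T_i|\xi_2)\le2(\Lambda_1+\Lambda_{12})\le4\bar\Lambda_1.
\]
The same holds with the indices exchanged. Since $\MI(\sigma;T)\le\MI(\sigma;T,\xi_2)=\MI(\xi_1;T|\xi_2)$, the first bound follows.

For the second bound, fix $i$ and let $\hat\xi_k=\E[\xi_k|T_{<i}]$ and $\tilde\xi_k=\E[\xi_k|T_{<i},\sigma]$. By Pinsker's inequality,
\[
\E(\tilde\xi_1-\hat\xi_1)^2\le2\,\MI(\xi_1;\sigma|T_{<i})\le2\,\MI(\sigma;T,\xi_1)=2\,\MI(\xi_2;T|\xi_1)\le8\bar\Lambda_2.
\]
Likewise $\E(\tilde\xi_2-\hat\xi_2)^2\le8\bar\Lambda_1$. Given $(T_{<i},\sigma)$, the density of $T_i$ is $A_i^0+\tilde\xi_1A_i^1+\tilde\xi_2A_i^2+\sigma A_i^{12}$. As the reference density, take $A_i^0+\hat\xi_1A_i^1+\hat\xi_2A_i^2+\hat\xi_1\hat\xi_2A_i^{12}$. It is a mixture of the four given densities and hence at least $\underline a_i$. Therefore
\[
\MI(\sigma;T_i|T_{<i})\le\frac3{\underline a_i}\big(8\bar\Lambda_2\|A_i^1\|_\infty^2+8\bar\Lambda_1\|A_i^2\|_\infty^2+4\|A_i^{12}\|_\infty^2\big).
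\]
Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem_Cluster}
Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]^p$, and join points at supremum distance less than $2r$. Fix the positions of at most four of them, and let $W$ be the number of further points in their components. For every $C_1\ge1$ there is $c_3>0$ such that $Nr^p\le c_3$ implies $\E\,C_1^{2W}\le2\mathrm e^4$.
\end{lemma}
\begin{proof}
If $W\ge k$, then some $k$ further points form a forest rooted at the fixed points. There are at most $N^k/k!$ choices of points and at most $(k+4)^k$ choices of parents. Each such forest is present with probability at most $(4r)^{pk}$. Since $(k+4)^k/k!\le\mathrm e^{k+4}$, we get $\Prob(W\ge k)\le\mathrm e^4(4^p\mathrm e\,c_3)^k$. Choose $c_3$ such that $4^p\mathrm e\,c_3C_1^2\le1/2$.
\end{proof}

\end{document}
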